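\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Correction and a Short Stability Proof for MRAC with a Piecewise Constant Tuning Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zhang and Sun proposed a model reference adaptive control (MRAC) scheme that uses no information about the high-frequency gain. It is intended for minimum-phase single-input single-output plants of known order and relative degree, and their main theorem asserts boundedness and asymptotic tracking. We show by explicit solutions that this theorem is false as stated, and we give one short proof of two corrected forms. For the unchanged controller, the conclusion holds along every global solution on which the tuning gain is eventually constant and the denominator of the estimation error eventually stays away from zero. The original argument relies on both properties. If the tuning gain is switched with hysteresis and applied after the regressor filter, the conclusion holds for all initial conditions under the original assumptions alone. The proof combines convergence of the least-squares estimates with Morse's detectability argument. It needs no swapping lemma and no input-output norm estimates.
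\end{abstract}

\section{Introduction}

Adaptive control aims to achieve a prescribed behavior for a plant whose parameters are unknown. One of its standard designs is model reference adaptive control (MRAC) (\cite{sb,is,tao}). The classical output feedback version uses the sign of the high-frequency gain in its update law, and much work has gone into removing this requirement.

Nussbaum \cite{nus} showed that an oscillating gain can replace knowledge of the sign. Other designs switch among several controllers or models (\cite{mmg,nb}), or modify least-squares estimates so that the control law never divides by zero (\cite{lcm}). More recently, a parameter-dependent normalization of the input was used for plants of relative degree one in \cite{psw}, and for discrete-time plants in \cite{xzz}.

Zhang, Zhang and Sun \cite{zzs} extended the last approach to continuous-time plants of any relative degree. Their controller contains a tuning gain $\sigma\in\{-1,0,1\}$ and leads to a linear regression for the unknown parameters. Their Theorem~1 asserts stability and asymptotic tracking for minimum-phase plants of known order and relative degree. Its proof, the only one we know, bounds the regressor and its derivative in truncated norms, and then applies the swapping lemma and two input-output estimates from \cite{sb}.

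This paper looks for a simpler proof. The theorem cannot be proved exactly as stated, because it has counterexamples, so it must also be corrected. Under the plant assumptions of \cite{zzs}, we obtain the following results.
\begin{enumerate}[(i)]
\item For the unchanged controller, we prove boundedness and tracking along every global solution on which $\sigma$ is eventually constant and $\sigma+\lambda$ eventually stays away from zero. Here $\lambda$ is the estimate of the inverse high-frequency gain. The argument in \cite{zzs} uses both properties.
\item We switch $\sigma$ with hysteresis and move it outside the regressor filter. The same proof then gives global existence, finitely many switches, boundedness and tracking, with no added assumption.
\item We give initial conditions for which the unchanged controller applies zero input forever. Tracking then fails for the aircraft model of \cite{zzs}, and boundedness fails for a first-order plant.
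\end{enumerate}

The tools are not new. Proving stability from detectability through the tuning error, followed by output injection, is Morse's tunability method \cite{morse}. Convergence of least squares without excitation is classical \cite{is}. Hysteresis has long been used to make switching stop (\cite{mmg,lz}). The controller structure and the regression are due to \cite{zzs}. Our contribution is the counterexample, the repair, and the reduction of the stability analysis to one eigenvector test and one scalar differential inequality.

Section II states the problem and the controller. Section III proves the corrected theorem. Section IV gives the counterexamples, and Section V concludes. The Appendix states the two textbook lemmas that we use.

{\bf Notation:} $|\cdot|$ is the Euclidean norm, and $c$ is a positive constant that may depend on the solution and change from line to line. The symbol $s$ denotes differentiation, in the sense of distributions where necessary. For a proper $G=N/D$, the signal $w=G(s)[v]$ is the output of a realization with characteristic polynomial $D$ and arbitrary initial state. Thus $D(s)[w]=N(s)[v]$. The states of a solution are locally absolutely continuous.

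\section{Problem statement}

\subsection{System model}

The plant is an observable realization, of order $n$, of
\begin{equation}\label{plant}
P(s)[y]=k_pZ(s)[u].
\end{equation}
The monic polynomials $P$ and $Z$ have degrees $n$ and $n-n^*$, where $1\le n^*\le n$. Their coefficients and the gain $k_p\neq0$ are unknown. The reference output satisfies $R_m(s)[y^*]=r$, where $R_m$ is monic and Hurwitz of degree $n^*$, and $r$ is bounded and continuous. We write $e=y-y^*$.

\subsection{Control objective and design conditions}

We say that a solution on $[0,\infty)$ \emph{meets the objective} if $u$ and all states of the plant and controller are bounded, and $e(t)\to0$. The design conditions are those of \cite{zzs}:

{\bf(A1)} $Z$ is Hurwitz.

{\bf(A2)} $n$ is known.

{\bf(A3)} $n^*$ is known.

\subsection{Technical issues}

{\bf Review of the controller of \cite{zzs}.} Choose monic Hurwitz polynomials $\Omega$ and $h$ of degrees $n-1$ and $n^*$. Put $H=1/h$, $b(s)=[1,s,\dots,s^{n-2}]^T$ and
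\[
\phi=\Big[\frac{b^T(s)}{\Omega(s)}[u],\ \frac{b^T(s)}{\Omega(s)}[y],\ y,\ r\Big]^T\in\mathbb R^{2n}.
\]
For $n=1$ the first two blocks are absent. The estimates are $\theta,\theta_p\in\mathbb R^{2n}$ and $\rho,\lambda\in\mathbb R$. They are collected in $\bar\theta=[\theta^T,\theta_p^T,\rho]^T$ and $\Theta=[\bar\theta^T,\lambda]^T$. The control law is
\begin{equation}\label{control}
u=\frac{(\theta+\sigma\theta_p)^T\phi}{1+\sigma\rho}.
\end{equation}
Equivalently, $u=\bar\theta^T\omega$ with $\omega=[\phi^T,\sigma\phi^T,-\sigma u]^T$. The filtered regressor is
\begin{equation}\label{zeta}
\zeta=H(s)[\omega],
\end{equation}
and we denote its first block by $\psi=H(s)[\phi]$. Further, let
\begin{gather}
\mu=H(s)[u],\quad \bar e=H(s)R_m(s)[e],\quad \eta=\bar\theta^T\zeta-\mu,\nonumber\\
\bar\varepsilon=\bar e+\frac{\eta}{\sigma+\lambda},\qquad
\Phi=\frac{[\zeta^T,\bar e]^T}{\sigma+\lambda}.\label{err}
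\end{gather}
The parameter update law is
\begin{equation}\label{ls}
\dot\Theta=-\frac{\Upsilon\Phi\bar\varepsilon}{m^2},\qquad
\dot\Upsilon=-\frac{\Upsilon\Phi\Phi^T\Upsilon}{m^2},
\end{equation}
where $\Upsilon(0)=\Upsilon_0\succ0$, $m^2=1+\beta_1|\Phi|^2+\beta_2\Phi^T\Upsilon\Phi$ and $\beta_1,\beta_2>0$. With $\varsigma=\sign\rho+\sign\lambda$, the tuning gain is
\begin{equation}\label{old}
\sigma=\begin{cases}
1&\text{if }\varsigma\ge1\text{ or }\rho=\lambda=0,\\
-1&\text{if }\varsigma\le-1,\\
0&\text{otherwise}.
\end{cases}
\end{equation}
We call (\ref{control})--(\ref{old}) the \emph{original controller}. Theorem~1 of \cite{zzs} asserts that it meets the objective under (A1)--(A3).

\medskip
{\bf Two gaps in the original argument.} First, rule (\ref{old}) gives $1+\sigma\rho\ge1$ and $\sigma+\lambda\ne0$, but it gives no positive lower bound on $|\sigma+\lambda|$ when $\sigma=0$. Such a bound is used in \cite[(40), (43)]{zzs}.

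Second, \cite[(15)]{zzs} moves $\sigma$ through the filter $H$. This is justified, up to a transient, only while $\sigma$ is constant. Finite switching is then inferred from convergence of $(\rho,\lambda)$, but that inference is not valid if the limit lies on a coordinate axis.

The original argument therefore presupposes the following property of the solution:

{\bf(N)} There are $T\ge0$ and $c_0>0$ such that $\sigma$ is constant and $|\sigma+\lambda|\ge c_0$ on $[T,\infty)$.

If the final value of $\sigma$ is $\pm1$, the inequality holds automatically with $c_0=1$.

\section{Output feedback MRAC analysis}

In this section we derive the error equation with all transients retained, show how to enforce (N), and prove the main theorem.

\subsection{Specification of the estimation error}

Applying $\sigma$ after the filter instead of before it gives the regressor
\begin{equation}\label{zetao}
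\zeta^\circ=[\psi^T,\ \sigma\psi^T,\ -\sigma\mu]^T.
\end{equation}
While $\sigma$ is constant, $h(s)[\zeta^\circ]=\omega$. On such an interval, $\zeta^\circ$ is just (\ref{zeta}) with a particular initial state.

\medskip
\begin{lemma}\label{reg}
Let $\lambda^*=1/k_p$, and let $\zeta$ in (\ref{err}) be either (\ref{zeta}) or $\zeta^\circ$. There are a constant vector $\Theta^*=[\bar\theta^{*T},\lambda^*]^T$ and an exponentially decaying signal $\delta$ such that, with $\tilde\Theta=\Theta-\Theta^*$,
\begin{equation}\label{nu}
\bar\varepsilon=\tilde\Theta^T\Phi+\nu,\quad
\nu=\frac{(\sigma+\lambda^*)\delta+\bar\theta^{*T}(\zeta-\zeta^\circ)}{\sigma+\lambda}.
\end{equation}
\end{lemma}

\medskip
\emph{Proof:} Divide $\Omega R_m$ by $P$ to get $\Omega R_m=QP+S$ with $\deg S\le n-1$. Then $QZ$ is monic of degree $n-1$. Hence we can define $\theta^*=[\theta_1^{*T},\theta_2^{*T},\theta_3^*,1/k_p]^T$ by
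\[
\theta_1^{*T}b=\Omega-QZ,\qquad \theta_2^{*T}b+\theta_3^*\Omega=-S/k_p.
\]
By (\ref{plant}),
\[
k_p\Omega[u-\theta^{*T}\phi]=k_pQZ[u]+S[y]-\Omega[r]=\Omega R_m[e].
\]
So $\delta=\bar e-k_p(\mu-\theta^{*T}\psi)$ satisfies $\Omega h[\delta]=0$ and decays exponentially. Put $\bar\theta^*=[\theta^{*T},k_p\theta^{*T},k_p]^T$. Then
\[
\bar\theta^{*T}\zeta^\circ-\mu=-(1+\sigma k_p)(\mu-\theta^{*T}\psi)=(\sigma+\lambda^*)(\delta-\bar e).
\]
On the other hand, (\ref{err}) gives
\[
(\sigma+\lambda)(\bar\varepsilon-\tilde\Theta^T\Phi)=(\sigma+\lambda^*)\bar e+\bar\theta^{*T}\zeta-\mu.
\]
The last two identities yield (\ref{nu}). \hfill$\square$

\subsection{Properties of the parameter update law}

While $\Upsilon\succ0$, we have $\frac{d}{dt}\Upsilon^{-1}=\Phi\Phi^T/m^2\preceq I/\beta_1$. Therefore
\begin{equation}\label{ups}
\Upsilon_0^{-1}\preceq\Upsilon^{-1}(t)\preceq\Upsilon_0^{-1}+(t/\beta_1)I.
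\end{equation}
Thus $\Upsilon$ remains bounded and positive definite, and $m\ge1$.

\medskip
\begin{lemma}\label{conv}
If $\nu\in L^2$ on an interval $[T,t_f)$ with $t_f\le\infty$, then $\bar\varepsilon/m\in L^2$ and $\dot\Theta\in L^1$ on that interval. In particular, $\Theta$ has a finite limit at $t_f$.
\end{lemma}

\medskip
\emph{Proof:} By (\ref{ls}) and (\ref{nu}),
\[
\frac{d}{dt}\big(\tilde\Theta^T\Upsilon^{-1}\tilde\Theta\big)=\frac{\nu^2-\bar\varepsilon^2}{m^2},\qquad
\frac{d}{dt}\tr\Upsilon=-\frac{|\Upsilon\Phi|^2}{m^2}.
\]
Both differentiated quantities are nonnegative, so $\bar\varepsilon/m$ and $\Upsilon\Phi/m$ are in $L^2$. Their product is $-\dot\Theta$. \hfill$\square$

\subsection{Design of the tuning gain}

Let $g=\min\{|\sigma+\lambda|,\,1+\sigma\rho\}$. At $t=0$, and whenever $g$ falls to $1/4$, set
\begin{equation}\label{new}
\sigma=\begin{cases}
0&\text{if }|\lambda|\ge1/2,\\
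1&\text{if }|\lambda|<1/2,\ \rho\ge0,\\
-1&\text{if }|\lambda|<1/2,\ \rho<0.
\end{cases}
\end{equation}
Hold $\sigma$ constant at all other times. The \emph{repaired controller} consists of (\ref{control}), (\ref{err}) and (\ref{ls}), with this rule and with $\zeta=\zeta^\circ$. It uses no information about $k_p$.

\medskip
\begin{lemma}\label{switch}
With the repaired controller, every initial condition with $\Upsilon_0\succ0$ gives a unique solution on $[0,\infty)$. Along it, $g\ge1/4$ and $\sigma$ switches finitely often.
\end{lemma}

\medskip
\emph{Proof:} Each application of (\ref{new}) makes $g\ge1/2$. Between switches the equations are locally Lipschitz in the state. So there is a unique solution on a maximal interval $[0,t_f)$, and $g\ge1/4$ there. By (\ref{nu}), $|\nu|\le4(1+|\lambda^*|)|\delta|$. Lemma~\ref{conv} then shows that the path of $\Theta$ has finite length.

For fixed $\sigma$, the function $g$ is $1$-Lipschitz in $\Theta$. Hence $\Theta$ travels at least $1/4$ between consecutive switches, and there are only finitely many.

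Finally, $\Theta$ is bounded, $\Upsilon$ satisfies (\ref{ups}), and the remaining states obey a linear equation with bounded coefficients and bounded input. Therefore $t_f=\infty$. \hfill$\square$

\subsection{Stability analysis}

We can now prove the main result.

\medskip
\begin{theorem}\label{main}
Let (A1)--(A3) hold.
\begin{enumerate}[(i)]
\item With the original controller, every solution on $[0,\infty)$ that satisfies (N) meets the objective.
\item With the repaired controller, for every initial condition with $\Upsilon_0\succ0$, the solution exists on $[0,\infty)$, switches finitely often and meets the objective.
\end{enumerate}
In both cases $\Theta(t)$ converges.
\end{theorem}

\medskip
\emph{Proof:} In both cases there is an interval $[T,\infty)$ on which $\sigma$ is constant, $g$ is bounded away from zero, and $\zeta=H(s)[\omega]$ for some filter state at time $T$. This follows from (N) in case (i) and from Lemma~\ref{switch} in case (ii). The states and $u$ are bounded on $[0,T]$, so we work on $[T,\infty)$.

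There $h(s)[\zeta-\zeta^\circ]=0$, so $\nu$ decays exponentially. Lemma~\ref{conv} gives
\[
\Theta\to\Theta_\infty,\qquad \kappa:=|\bar\varepsilon|/m\in L^2.
\]
Let $x$ collect the states of the plant, the reference model and all filters. By (\ref{control})--(\ref{err}),
\begin{equation}\label{lin}
\dot x=A(\Theta)x+B(\Theta)r,\qquad \bar\varepsilon=C(\Theta)x.
\end{equation}
The entries of $A,B,C$ are rational in $\Theta$, with denominators $1+\sigma\rho$ and $\sigma+\lambda$. Along the solution they are therefore continuous and converge to limits $A_\infty,B_\infty,C_\infty$. Also $|\Phi|\le c|x|$, so (\ref{ups}) gives
\begin{equation}\label{small}
|\bar\varepsilon|=\kappa m\le c\kappa(1+|x|).
\end{equation}

\emph{Step 1: The pair $(C_\infty,A_\infty)$ is detectable.}

Suppose that $A_\infty v=s_0v$, $C_\infty v=0$ and $\operatorname{Re}s_0\ge0$. Then $v\exp(s_0t)$ is a complex solution of (\ref{lin}) with $\Theta\equiv\Theta_\infty$, $r=0$ and $\bar\varepsilon=0$. Along it, each stable filter $G$ multiplies its input by $G(s_0)$, and has zero state if its input is zero. Hence $y^*=0$ and
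\[
\eta=H(s_0)\big(\bar\theta_\infty^T\omega-u\big)=0.
\]
It follows that $0=\bar\varepsilon=\bar e=H(s_0)R_m(s_0)y$, so $y=0$. Then $k_pZ(s_0)u=P(s_0)y=0$, and (A1) gives $u=0$.

All filter states now vanish, and the plant state vanishes by observability. Thus $v=0$. By Lemma~\ref{pbh}, there is an $L$ such that $F=A_\infty-LC_\infty$ is Hurwitz.

\medskip
\emph{Step 2: The state $x$ is bounded.}

Rewrite (\ref{lin}) as
\[
\dot x=(A-LC)x+L\bar\varepsilon+Br,
\]
where $A-LC\to F$. Choose $X\succ0$ with $F^TX+XF=-2I$, and put $W=1+x^TXx$. By (\ref{small}) and Young's inequality, there are $T_1\ge T$ and $a>0$ such that, for $t\ge T_1$,
\begin{align*}
\dot W&\le-|x|^2+c\kappa|x|(1+|x|)+c|x|\\
&\le(-a+c\kappa^2)W+c.
\end{align*}
Integrating gives
\[
W(t)\le\Big(W(T_1)+\frac ca\Big)\exp\Big(c\int_{T_1}^\infty\kappa^2\,d\tau\Big).
\]
So $x$ is bounded, and hence so are $\dot x$, $u$, $\omega$ and $m$.

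\medskip
\emph{Step 3: The tracking error tends to zero.}

Now $\bar\varepsilon=\pm\kappa m\in L^2$. The signal $\bar\varepsilon=Cx$ is uniformly continuous, because $C$ is continuous and convergent and $x,\dot x$ are bounded. Lemma~\ref{barb} gives $\bar\varepsilon\to0$. Next,
\[
h(s)[\bar\theta_\infty^T\zeta-\mu]=(\bar\theta_\infty-\bar\theta)^T\omega\to0.
\]
Since $h$ is Hurwitz, $\bar\theta_\infty^T\zeta-\mu\to0$. Since $\zeta$ is bounded, $\eta\to0$ as well, and (\ref{err}) gives $\bar e\to0$. Finally, $R_m(s)[e]=h(s)[\bar e]$ with $h/R_m$ proper and stable. Therefore $e\to0$. \hfill$\square$

\medskip
\begin{remark}
The matrix $A_\infty$ need not be shown to be Hurwitz, and $\Theta_\infty$ need not equal $\Theta^*$. The proof also avoids two things used in \cite{zzs}. One is a bound on $\dot r$. The other is $\sigma+1/k_p\neq0$, which is needed there to pass from (12) to (32) and can fail when $k_p=\pm1$. \hfill$\nabla$
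\end{remark}

\section{Counterexamples}

In this section we show that (N) cannot be deleted from Theorem~\ref{main}(i).

\medskip
\begin{proposition}\label{counter}
Let $\beta_1,\beta_2>0$ and $H=1/R_m$. In each case below there are $\Theta(0)$ and $\Upsilon_0\succ0$ for which the original controller has a unique solution on $[0,\infty)$, with $\sigma\equiv0$ and $u\equiv0$.
\begin{enumerate}[(i)]
\item The plant and $r$ are arbitrary, and the plant, reference model and filters start at rest. Then $y\equiv0$, so tracking fails unless $y^*\to0$.
\item The plant is $\dot y=y+u$, with $R_m=s+1$ and $r=y^*=0$. Initially $y=2$, $H(s)[y]=1$, and the other filter states are zero. Then $y=2\exp(t)$ is unbounded.
\end{enumerate}
\end{proposition}

\medskip
\emph{Proof:} First compute the signals produced by $u\equiv0$ and $\sigma\equiv0$. In both cases $\mu=0$, the last $2n+1$ entries of $\zeta$ vanish, and
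\[
[\zeta^T,\bar e]^T=\bar e(t)\,v
\]
for a constant $v\in\mathbb R^{4n+2}$ whose last entry is $1$. Indeed, in case (i), $\bar e=-y^*$ and $\psi=[0,\dots,0,y^*]^T$. So $v$ has $-1$ in position $2n$, $1$ in the last position, and zeros elsewhere. In case (ii), $\bar e=2\exp(t)$ and $\psi=[\exp(t),0]^T$, so $v=[\frac12,0,0,0,0,1]^T$.

Let $\lambda$ solve
\begin{equation}\label{lam}
\dot\lambda=-\frac{\lambda^2\bar e^2}{\lambda^2+(\beta_1|v|^2+\beta_2\lambda)\bar e^2},\qquad\lambda(0)=1.
\end{equation}
While $\lambda>0$, we have $-\lambda^2/\beta_1\le\dot\lambda\le0$. Hence $\lambda$ exists for all $t\ge0$, and $\beta_1/(\beta_1+t)\le\lambda\le1$. Let $q$ be the last coordinate vector, and define
\[
\theta=\theta_p=0,\quad\rho=-1,\quad\Upsilon=I-\frac{vv^T}{|v|^2}+\lambda qq^T.
\]
Since $q^Tv=1$, we have $\Upsilon\succ0$ and $\Upsilon v=\lambda q$.

We check that these functions solve the closed-loop equations. Since $\rho<0<\lambda$, rule (\ref{old}) gives $\sigma=0$, and (\ref{control}) gives $u=0$. Moreover,
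\[
\eta=0,\quad\bar\varepsilon=\bar e,\quad\Phi=\bar ev/\lambda,\quad\Upsilon\Phi=\bar eq.
\]
Thus (\ref{ls}) reads $\dot\Theta=-(\bar e^2/m^2)q$ and $\dot\Upsilon=-(\bar e^2/m^2)qq^T$. Both equations hold, because the right side of (\ref{lam}) equals $-\bar e^2/m^2$. The solution never meets the switching set $\rho\lambda=0$, so it is unique. \hfill$\square$

\medskip
{\bf Aircraft model.} The Boeing 737 example in \cite[Sec.~IV]{zzs} uses $h=R_m=s^2+21s+108$ and $r=\sin t-0.5\sin0.5t$. Proposition~\ref{counter}(i) applies to it. With the above $\Theta(0)$ and $\Upsilon_0$, the elevator never moves and the pitch angle stays at zero, while $y^*$ keeps oscillating. This does not conflict with the simulations in \cite{zzs}, which start from other estimates.

In both cases of Proposition~\ref{counter}, substitution gives $\delta\equiv0$ and $\nu\equiv0$. The failure therefore comes neither from neglected transients nor from switching. The estimate $\lambda$ decreases to zero, as Theorem~\ref{main}(i) forces, but it never reaches zero. Rule (\ref{old}) therefore never reacts.

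\medskip
\begin{remark}
Rule (\ref{old}) can also prevent a solution from existing. Take $\Upsilon_0=I$, $\rho(0)=0$ and $\lambda(0)=1$. Choose the filter states so that initially $\bar e=1$, $\eta=-3/2$, and the last entry of $\zeta$ is $1$. For small $t$, the sign of $\dot\rho$ is opposite to that of $(\sigma+\lambda)\bar e+\eta$. Thus $\dot\rho<0$ where $\rho\ge0$, and $\dot\rho>0$ where $\rho<0$. An absolutely continuous solution would have $\rho^2$ nonincreasing. It would then satisfy both $\rho\equiv0$ and $\dot\rho<0$, which is impossible. \hfill$\nabla$
\end{remark}

\section{Conclusion}

Theorem~1 of \cite{zzs} is false as stated. Under (A1)--(A3), its conclusion holds for the original controller along every global solution satisfying (N), and for the repaired controller from every initial condition. Both results follow from one argument: the estimates converge, the limiting loop is detectable through the estimation error, and the normalized estimation error is square integrable. We have not determined what happens to solutions of the original controller that switch forever. Nor have we determined whether hysteresis alone, without the regressor (\ref{zetao}), is a sufficient repair.

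\appendix[Two standard lemmas]

\begin{lemma}[Hautus test, \cite{hes}]\label{pbh}
Let $A$ and $C$ be real matrices. Suppose that no complex $v\neq0$ satisfies $Av=s_0v$ and $Cv=0$ with $\operatorname{Re}s_0\ge0$. Then $A-LC$ is Hurwitz for some real $L$.
\end{lemma}

\medskip
\begin{lemma}[Barbalat, \cite{is}]\label{barb}
If $f\in L^2$ is uniformly continuous on $[T,\infty)$, then $f(t)\to0$ as $t\to\infty$.
\end{lemma}

\end{document}
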